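# The Oracle Complexity of Model-based Offline Reinforcement Learning under Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a realizable class of $N$ transition models, $O(\ln N)$ logged samples suffice to compete with every policy that the data cover. The known algorithms with this guarantee for general classes search for the model that is worst for a policy. We determine the cost of replacing this search by maximum likelihood estimation or posterior sampling. The learner may call either oracle adaptively, on any reweighted, relabelled or simulated dataset. With $n$ samples and likelihood ratios at most $B$, we show that, over a wide range of parameters,
$$N^{(1+o(1))\ln B/\ln n}$$
calls are necessary and sufficient. The least possible total of samples and calls is $\exp(\Theta(\sqrt{\ln N\ln B}))$, so no reduction is polynomial in $\ln N$. The lower bound holds with two actions and data from the optimal policy. The upper bound is attained by a parametric bootstrap. The obstruction is the sign of the weights: once simulated transitions may enter the objective with negative weight, polynomially many calls give the minimax rate $\sqrt{C\ln N/((1-\gamma)^3n)}$, where $C$ measures coverage.

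## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy from a fixed set of logged transitions. Logs rarely explore the whole environment, so a realistic goal is to match any policy whose states and actions they cover. Uehara and Sun (2022) showed that a realizable model class is enough for this. Their algorithm, CPPO, keeps all models that fit the data and maximizes the smallest value that these models assign to a policy.

For a rich model class, we do not know how to solve this max-min problem. What we can do is fit the class to data. Under full coverage one fit suffices, and under partial coverage practical methods fit an ensemble and penalize its disagreement. Uehara and Sun left the computational question open. As a first step they proposed PS-PO, which uses only posterior samples, but its guarantee is an average over a prior. This leaves the following question:

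> How many calls to maximum likelihood estimation (MLE) or posterior sampling does it take to compete, in the worst case, with every covered policy?

We answer it up to a factor $1+o(1)$ in the exponent.

| Method | Access to the class | Guarantee | Calls |
|---|---|---|---|
| Plug-in (Ross and Bagnell, 2012) | MLE | Full coverage | 1 |
| Rep-LCB (Uehara et al., 2022) | MLE | Low rank, all actions logged | 1 |
| CPPO | Value minimization | Partial coverage | n/a |
| PS-PO | Posterior | Partial coverage, prior average | poly |
| **Theorem 1** | MLE or posterior | Partial coverage, $n\approx B^\sigma$ | $N^{1/\sigma}\cdot$ poly |
| **Theorem 3** (any method) | MLE and posterior | Partial coverage, $n\approx B^\sigma$ | $\ge N^{(1-o(1))/\sigma}$ |
| **Theorem 2** | Signed likelihood | Partial coverage, minimax rate | poly |

*Table 1: Access to the model class and the resulting guarantees. Theorem 4 specifies the asymptotic regime.*

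**Our contributions.**

1. We prove that partial coverage has no polynomial reduction to MLE or posterior sampling (Theorem 3). This covers every ensemble whose members are fitted to resampled, reweighted, relabelled or simulated data, however it is used afterwards.
2. We give a bootstrap algorithm whose number of calls has the matching exponent (Theorems 1 and 4). For bounded $B$ it uses $N^{o(1)}$ samples and calls, far fewer than enumeration.
3. We show that negative weights remove the barrier (Theorem 2). The algorithm optimizes only sums of one-step losses over the class. It needs no linear structure or pointwise uncertainty measure, and its rate is minimax optimal.

The exponent has a simple explanation. A likelihood can request a model that predicts specified outcomes, but not one that merely differs from the current fit. To expose a dangerous model, the learner must therefore guess its predictions at several places. Up to about $j=\ln N/\ln n$ guesses can be absorbed by roughly $n^j$ harmless models, each unusual only at those places. Getting past them takes about $B^j$ attempts.

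These results concern access to the model class. Like PS-PO, our algorithms assume that policies can be evaluated in one known model. The lower bound allows unlimited computation.

Section 2 reviews earlier work and Section 3 defines the setting. Section 4 presents the algorithms, Section 5 the lower bound, and Section 6 some consequences. The appendices contain the proofs.

## 2 Related work

**Offline RL.** Reward penalties give efficient algorithms when a pointwise uncertainty bound is available, as in linear and kernel models (Jin et al., 2021; Chang et al., 2021). MOPO and MOReL use ensembles in its place (Yu et al., 2020; Kidambi et al., 2020). For general classes, adversarial methods minimize a multi-step value over the class (Rigter et al., 2022; Bhardwaj et al., 2023). Model-free counterparts minimize a value or tilt a posterior by it (Xie et al., 2021; Nguyen-Tang and Arora, 2023). Wang et al. (2025) sharpen the horizon dependence of CPPO while retaining its max-min step. Posterior sampling remains an active approach (Lin et al., 2026). We know of no earlier worst-case characterization of what likelihood oracles can achieve under partial coverage.

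**Learning by disagreement.** Fitting a second model that agrees on training data and disagrees on test data is the idea behind Rejectron (Goldwasser et al., 2020). Pagliardini et al. (2023) use it to diversify ensembles, and we borrow it too. Kalai and Kanade (2021) study the computational complexity of the underlying classification problem. In binary classification, a negative weight is the same as a flipped label. Our lower bound shows that likelihoods have no efficient analogue of flipping.

**Oracle complexity.** Our black-box model follows the approach of Hazan and Koren (2016) to online learning. Golowich et al. (2024) separate reward-free exploration from regression under a cryptographic assumption. Online contextual bandits, in contrast, do reduce to ordinary regression (Simchi-Levi and Xu, 2022). Our hard instances are contextual bandits, so their difficulty is specific to offline learning.

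## 3 Preliminaries

We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, known reward $r:\mathcal S\times\mathcal A\to[0,1]$, known initial distribution, and discount $\gamma$. No upper bound depends on $|\mathcal S|$. Write $x=(s,a)$ and $H=1/(1-\gamma)$. Policies may be randomized and history-dependent.

Let $d^\pi_{P,t}$ be the law of $x_t$ under policy $\pi$ and kernel $P$, and let $d^\pi_P=(1-\gamma)\sum_t\gamma^td^\pi_{P,t}$. Values are **normalized**: $V^\pi_{P,r}=\mathbb E_{d^\pi_P}r$, and multiplying by $H$ gives the usual return. We omit the subscript $r$ for the true reward.

The true kernel $P^\star$ lies in a class $\mathcal M$ with $|\mathcal M|\le N$. The class has *ratio at most $B$*, where $B\ge3$, if $P(y|x)\le BP'(y|x)$ for all $P,P'\in\mathcal M$ and all $x,y$. The dataset $\mathcal D$ contains $n$ independent transitions with $x\sim\rho$ and $y\sim P^\star(\cdot|x)$, for an unknown $\rho$. Put
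$$L(P)=\sum_{(x,y)\in\mathcal D}\ln P(y|x),\qquad \iota=\ln(8N/\delta).$$
The letter $c$ denotes universal constants.

**Partial coverage.** Let $h^2(P,P')(x)=1-\sum_y\sqrt{P(y|x)P'(y|x)}$ be the squared Hellinger distance. With $0/0=0$, define
$$C_\pi=\max\Big\{1,\ \max_{P\in\mathcal M}\frac{\mathbb E_{d^\pi_{P^\star}}h^2(P,P^\star)}{\mathbb E_\rho h^2(P,P^\star)}\Big\}\ \le\ C_{\pi,\infty}:=\max_x\frac{d^\pi_{P^\star}(x)}{\rho(x)}.$$
This is the coefficient of Uehara and Sun with Hellinger distance in place of total variation.

**Definition 1 (Likelihood oracles).** A query is a finite list of triples $(x_i,y_i,w_i)$. It defines the score $F(P)=\sum_iw_i\ln P(y_i|x_i)$, which must be finite for some model.

- The *MLE oracle* returns a uniformly random maximizer of $F$ over $\mathcal M$.
- The *posterior oracle* returns $P\in\mathcal M$ with probability proportional to $e^{F(P)}$.

A query is *ordinary* if all $w_i\ge0$, and *signed* otherwise.

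The learner knows $N$ and $B$ and accesses $\mathcal M$ only through these oracles. Each answer reveals the entire kernel. Our upper bounds use only one property, which both oracles have:
$$\Pr\big[F(P)<\max_{\mathcal M}F-\iota\big]\le Ne^{-\iota}=\delta/8.\tag{1}$$

## 4 Disagreement-Penalized Policy Optimization

Our algorithm, DPPO, first fits a model $\widehat P$ to $\mathcal D$. It then alternates between improving a policy in $\widehat P$ and finding a model that disputes $\widehat P$ where the policy goes. A model $P$ supplies the penalty
$$b_P(x)=\frac{\iota}{\iota+R(P)}\,h^2(P,\widehat P)(x)\in[0,1],\qquad R(P)=\max\{0,\,L(\widehat P)-L(P)\}.$$
Thus disagreement counts for less when the model fits the data poorly.

Inside the algorithm we add a virtual *stop* action, related to the halting state of MOReL. In every model it leads to an absorbing state, with zero reward and zero penalty from then on. A deployed policy that stops simply acts arbitrarily thereafter, which cannot lower its value. Simulated transitions at or after a stop are omitted from queries, since all models agree on them.

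Let $\mathcal E$ be the event that
$$L(\widehat P)\ge L(P^\star)-\iota,\qquad L(P)-L(P^\star)\le2\iota-2n\,\mathbb E_\rho h^2(P,P^\star)\quad\text{for all }P\in\mathcal M.$$

**Definition 2 (Challenger).** Let $\kappa\ge1$. A $(\kappa,p)$-challenger takes a distribution $\nu$ on state-action pairs and returns a list of models. For any fixed $(\mathcal D,\widehat P)$ in $\mathcal E$, with probability at least $p$, some $P$ in the list satisfies
$$\mathbb E_\nu h^2(P^\star,\widehat P)\le\kappa\,(\mathbb E_\nu b_P+\iota/n).\tag{2}$$

**Algorithm 1 (DPPO).**

1. Obtain $\widehat P$ by calling the oracle on $\mathcal D$ with unit weights.
2. For each $\theta\in\{1,2,4,\dots\}$ with $\theta\le n$, set $T_\theta=\lceil2nH^2\theta^2\ln(|\mathcal A|+1)\rceil$ and $\eta_\theta=\theta^{-1}\sqrt{2\ln(|\mathcal A|+1)/T_\theta}$. Let $T_{\rm all}=\sum_\theta T_\theta$.
3. For each $\theta$, start from the uniform policy $\pi_1$. For $t=1,\dots,T_\theta$:
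   - Run the challenger $\lceil p^{-1}\ln(2T_{\rm all}/\delta)\rceil$ times on $\nu_t=d^{\pi_t}_{\widehat P}$.
   - Let $P_t$ maximize $\mathbb E_{\nu_t}b_P$ among the returned models, and set $r_t=r-\theta b_{P_t}$.
   - Update $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\eta_\theta A_t(s,a))$, where $A_t$ is the normalized advantage of $\pi_t$ in $(\widehat P,r_t)$.
4. Return the uniform mixture of $\pi_1,\dots,\pi_{T_\theta}$ for the $\theta$ that maximizes
$$\ell_\theta=\frac1{T_\theta}\sum_tV^{\pi_t}_{\widehat P,r_t}-\frac{\theta\iota}n-\frac{4H\kappa}\theta.$$

**Lemma 1 (Reduction to a challenger).** With probability at least $1-\delta$, the output $\hat\pi$ satisfies, simultaneously for all policies $\pi^*$,
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le32\sqrt{H\kappa C_{\pi^*}\iota/n}.$$

It remains to build challengers from the oracles.

### 4.1 With Ordinary Queries

Fix $\sigma\ge1$, and put $\iota_B=\ln(8NB)$ and $u=4+\iota_B/\sigma$. The *bootstrap challenger* draws $\lceil un\rceil$ independent transitions with $x\sim\nu$ and $y\sim\widehat P(\cdot|x)$. For every prefix of this sequence, it queries $\mathcal D$ with weight $1$ together with the prefix with weight $\lceil3\iota\rceil$. It returns all the answers.

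**Theorem 1 (PAC bound with ordinary queries).** Suppose that $\mathcal M$ has ratio at most $B$. With the bootstrap challenger, DPPO makes
$$N^{1/\sigma}\cdot\mathrm{poly}\big(n,H,B,\ln N,\ln|\mathcal A|,\ln(1/\delta)\big)$$
ordinary calls to either oracle. With probability at least $1-\delta$, for all $\pi^*$,
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le c\,\sigma\iota_B\sqrt{HB^\sigma C_{\pi^*}\iota/n}.$$

The proof compares two rare events. With probability about $N^{-1/\sigma}$, data simulated from $\widehat P$ happen to favor $P^\star$ by a likelihood ratio of $N^{1/\sigma}$. For a model roughly $B^\sigma$ times closer to $\widehat P$, this event is $N$ times less likely. A union bound therefore excludes all such models.

### 4.2 With Signed Queries

The *signed challenger* tries each $m\in\{1,2,4,\dots\}$ with $m\le n$. It simulates $m$ transitions as above and calls the oracle with the score
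$$F(P)=L(P)-w\sum_{i=1}^m\ln P'(y_i|x_i).\tag{3}$$
For a class of ratio at most $B$, take $P'=P$ and $w=1/\ln B$. This is exactly a signed query. For an arbitrary class, zero probabilities could make that score infinite. We then use the *averaged* score, with $P'=(P+\widehat P)/2$ and $w=1$, and assume that the oracle satisfies (1) for it.

**Theorem 2 (PAC bound with signed queries).** With the signed challenger, DPPO makes $\mathrm{poly}(n,H,\ln|\mathcal A|,\ln(1/\delta))$ calls. For any finite realizable class, the averaged score gives, with probability at least $1-\delta$ and for all $\pi^*$,
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le c\sqrt{\frac{HC_{\pi^*}\ln(8N/\delta)}n}.$$
For a class of ratio at most $B$, the unaveraged score gives the same bound multiplied by $\sqrt{\ln B}$.

### 4.3 Comparison to CPPO

In unnormalized units, Theorem 2 scales as $(1-\gamma)^{-3/2}$, against $(1-\gamma)^{-2}$ in Uehara and Sun (2022). Their coefficient and ours are not ordered in general, but both are at most $C_{\pi^*,\infty}$.

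For density ratio $C\ge2$, Rashidinejad et al. (2021) prove a lower bound of order $\min\{1,\sqrt{HC|\mathcal S|/n}\}$ in our units, using $e^{O(|\mathcal S|)}$ models. The rate in Theorem 2 is therefore minimax optimal.

## 5 The Cost of Ordinary Queries

We now show that the factor $N^{1/\sigma}$ in Theorem 1 is unavoidable.

**Theorem 3 (Lower bound).** Let $B\ge67$ and $\gamma\in(0,1)$. Put
$$K=2n+\lceil\ln N\rceil,\qquad j=\Big\lfloor\frac{\ln N}{\ln(3KB)}\Big\rfloor,$$
and suppose that $j\ge1$. Consider any randomized algorithm that uses $n$ samples and at most
$$\frac18\Big(\frac B{7\ln B}\Big)^j$$
adaptive ordinary queries, of any size, to the two oracles. There is a two-action instance with $|\mathcal M|\le N$, ratio at most $B$, and $\rho=d^{\pi^*}_{P^\star}$ for an optimal policy $\pi^*$, on which
$$\mathbb E\big[V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\big]\ge\gamma/32.$$

To combine the bounds, fix $\gamma\in(0,1)$, $C\ge1$, $\varepsilon\in(0,\gamma/32)$ and $|\mathcal A|=2$. Let $Q^*(n,N,B)$ be the least number of ordinary calls that guarantees expected suboptimality at most $\varepsilon$ against every $\pi^*$ with $C_{\pi^*,\infty}\le C$. The guarantee must hold on all instances with at most $N$ models and ratio at most $B$.

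**Theorem 4 (Oracle complexity of partial coverage).**

(a) If $B\to\infty$, $\ \ln B+\ln\ln N=o(\ln n)$, and $\ln^2n=o(\ln N\ln B)$, then
$$\ln Q^*(n,N,B)=(1+o(1))\,\frac{\ln N\,\ln B}{\ln n}.$$

(b) As $N\to\infty$, uniformly over $67\le B\le N^{1/16}$,
$$\min_n\big(n+Q^*(n,N,B)\big)=\exp\Big(\Theta\big(\sqrt{\ln N\ln B}\big)\Big).$$

For the same task, the signed challenger uses $O(\ln N)$ samples and $\mathrm{poly}(\ln N)$ calls.

## 6 Examples and Consequences

### 6.1 Posterior Sampling

PS-PO with a uniform prior makes one ordinary call per iteration, so Theorem 3 applies to it. The theorem also applies to variants that temper the posterior, add simulated data, or plan pessimistically against all sampled models. None of these changes gives a polynomial worst-case guarantee. This does not conflict with a Bayesian guarantee, because the hard model has prior mass $1/|\mathcal M|$.

### 6.2 Low-rank and Factored MDPs

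At $B=67$, our hard instances have only 66 possible next states, so they are low-rank MDPs of constant rank. The behavior policy $\pi_b$ equals the comparator. Hence both coverage quantities in the low-rank theorem of Uehara and Sun equal one: the relative condition number and $\max\pi^*/\pi_b$.

The MLE-based algorithm Rep-LCB (Uehara et al., 2022) instead pays for $\max1/\pi_b$. Theorem 3 shows that no polynomial reduction to ordinary queries can replace this by the comparator's ratio.

Signed queries do retain the benefit of factored structure. For a product of $d$ factors, $\max_ih_i^2\le h^2\le\sum_ih_i^2$. In a finite class with a common factor graph, $C_\pi$ is thus at most $d$ times the largest density ratio on a parent set and action.

### 6.3 An Explicit Hard Class

For large $B$, a separation holds even when the learner has a full description of the class.

**Proposition 5.** If one-way functions exist, there are explicit classes of $2^\lambda+1$ models with the following properties. Planning takes time $\mathrm{poly}(\lambda)$, and a maximizer of any ordinary score can be found in polynomial time. Yet no polynomial-time learner with a polynomial-time output policy attains expected suboptimality $\gamma/32$ on all models from data generated by the optimal policy.

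## 7 Conclusion

Realizability makes partial coverage statistically easy, but the ability to fit the model class does not make it computationally easy. Ordinary likelihood oracles cost $\exp(\Theta(\sqrt{\ln N\ln B}))$ samples and calls. Negative weights reduce this to a polynomial and give the optimal rate.

The score (3) need not be concave, and it can be harder to maximize than a likelihood. Proposition 5 shows that any sufficient oracle must sometimes be harder. A natural next step is to identify useful classes for which (3) is tractable.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 1

Lemma 2 gives $\Pr(\mathcal E)\ge1-\delta/4$. On $\mathcal E$, the repetitions ensure that (2) holds for $P_t$ in every round, except with probability $\delta/2$. Assume both events.

Fix $\pi^*$, and write $C=C_{\pi^*}$, $d^*=d^{\pi^*}_{P^\star}$ and $\epsilon=\sqrt{H\kappa C\iota/n}$. We may assume $\epsilon<1$.

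**First step: $\ell_\theta$ is pessimistic.** Let $\Delta_t=\mathbb E_{\nu_t}h^2(P^\star,\widehat P)$. By Lemma 3, the AM–GM inequality and (2),
$$V^{\pi_t}_{P^\star}\ge V^{\pi_t}_{\widehat P}-4\sqrt{H\Delta_t}\ge V^{\pi_t}_{\widehat P}-\frac{\theta\Delta_t}\kappa-\frac{4H\kappa}\theta\ge V^{\pi_t}_{\widehat P,r_t}-\frac{\theta\iota}n-\frac{4H\kappa}\theta.$$
Averaging gives $V^{\hat\pi}_{P^\star}\ge\max_\theta\ell_\theta$.

**Second step: penalties are small under $d^*$.** By Lemma 2 and the triangle inequality for $h$,
$$\mathbb E_{d^*}h^2(P,\widehat P)\le2C\Big(\frac{R(P)+3\iota}{2n}+\frac{3\iota}{2n}\Big)=\frac{C(R(P)+6\iota)}n.$$
Hence $\mathbb E_{d^*}b_P\le6C\iota/n$ for every $P\in\mathcal M$.

**Third step: move the comparator into $\widehat P$.** Let
$$\Lambda_t=\prod_{i<t}\frac{\widehat P(s_{i+1}|x_i)}{P^\star(s_{i+1}|x_i)},\qquad\tau=\inf\{t:\Lambda_t>2\}.$$
Let $\pi^\circ$ follow $\pi^*$ and stop at time $\tau$. Before stopping, every history is at most twice as likely under $\widehat P$ as under $P^\star$. Therefore
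$$\mathbb E_{d^{\pi^\circ}_{\widehat P}}b_P\le12C\iota/n.$$

Let $\mathrm{TV}_t$ be the total variation distance between the laws of $(x_0,\dots,x_t)$ under $\pi^*$ in the two models. The event $\{\tau\le t\}$ is at least twice as likely under $\widehat P$, so its $P^\star$-probability is at most $\mathrm{TV}_t$. Thus, under $\pi^*$,
$$\mathbb E_{\widehat P}\big[r(x_t)\mathbf 1\{\tau>t\}\big]\ge\mathbb E_{P^\star}[r(x_t)]-2\,\mathrm{TV}_t.$$
Sum with weights $(1-\gamma)\gamma^t$. Lemma 3 and $\mathbb E_{d^*}h^2(\widehat P,P^\star)\le3C\iota/(2n)$ give
$$V^{\pi^\circ}_{\widehat P}\ge V^{\pi^*}_{P^\star}-10\epsilon.$$

**Fourth step: policy optimization.** We use the argument of Even-Dar et al. (2009). The performance difference identity, which telescopes for history-dependent comparators as well, gives
$$V^{\pi^\circ}_{\widehat P,r_t}-V^{\pi_t}_{\widehat P,r_t}=H\,\mathbb E_{d^{\pi^\circ}_{\widehat P}}A_t.$$
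At each state the update is exponential weights, with action values in an interval of length $2\theta$. Its regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for every $(s,a)$,
$$\frac1{T_\theta}\sum_tA_t(s,a)\le2\theta\sqrt{\frac{\ln(|\mathcal A|+1)}{2T_\theta}}\le\frac1{H\sqrt n}.$$
Combining this with the third step,
$$\ell_\theta\ge V^{\pi^*}_{P^\star}-11\epsilon-\frac{13\theta C\iota}n-\frac{4H\kappa}\theta.$$
The number $\theta^*=H\kappa/\epsilon=\epsilon n/(C\iota)$ lies in $[1,n]$. For a grid point in $[\theta^*/2,\theta^*]$, the last two terms cost at most $13\epsilon+8\epsilon$. ∎

### A.2 Proof of Theorem 1

We show that the bootstrap is a challenger with
$$\kappa=288\,\sigma^2B^\sigma\iota_B^2,\qquad p=\frac{e^{-u}}{8B}.$$
Since $1/p\le64e^4B^2N^{1/\sigma}$, Lemma 1 then proves the theorem.

Write $\Delta(P)=\mathbb E_\nu h^2(P,\widehat P)$ and $\Delta^\star=\Delta(P^\star)$. If $\Delta^\star<1/n$, then (2) is automatic, so assume otherwise. Define
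$$S_m(P)=\sum_{i\le m}\ln\frac{P(y_i|x_i)}{\widehat P(y_i|x_i)},\qquad m_0=\Big\lceil\frac{u/2+1}{\Delta^\star}\Big\rceil\le\frac u{\Delta^\star}\le un.$$

**First step: the simulation sometimes favors $P^\star$.** Suppose for a moment that the labels were drawn from $P^\star$. Then $\mathbb Ee^{-S_m(P^\star)/2}=(1-\Delta^\star)^m$, so $S_{m_0}(P^\star)<u$ would have probability at most $1/e$.

At the first time that $S_m(P^\star)\ge u$, the likelihood ratio is at most $Be^u$. Changing measure at that time shows that, for labels drawn from $\widehat P$,
$$\Pr\big[\exists m\le m_0:S_m(P^\star)\ge u\big]\ge\frac{e^{-u}}{2B}=4p.$$

**Second step: it favors nearby models much less often.** For one simulated transition, let $q=P(y|x)/\widehat P(y|x)$. Then $q\le B$, $\mathbb Eq=1$ and $\mathbb E(\sqrt q-1)^2=2\Delta(P)$. Taylor's theorem gives
$$q^{\sigma+1}-1-(\sigma+1)(q-1)\le\tfrac12(\sigma+1)^2B^{\sigma-1}(q-1)^2\le2(\sigma+1)^2B^\sigma(\sqrt q-1)^2.$$

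Put $\kappa_0=4(\sigma+1)^2B^\sigma u$. If $\Delta(P)\le\Delta^\star/\kappa_0$, then $\mathbb Eq^{\sigma+1}\le1+\Delta^\star/u$, and so $\mathbb Ee^{(\sigma+1)S_{m_0}(P)}\le e$. By Doob's maximal inequality and a union bound, the probability that any such $P$ has $S_m(P)\ge u-1$ for some $m\le m_0$ is at most
$$Ne^{1-(\sigma+1)(u-1)}=e^{2-3\sigma}p\le p.$$

Also, each $e^{S_m(P)}$ is a martingale of mean one. The probability that any model reaches $S_m(P)\ge u+\iota_B$ is therefore at most $Ne^{-u-\iota_B}=p$.

**Third step: the oracle's answer.** With probability at least $2p$, some prefix $m\le m_0$ has $S_m(P^\star)\ge u$ and neither event of the second step occurs. Conditionally on this, with probability at least $1/2$ the answer $P$ at that prefix has $F(P)\ge F(P^\star)-\iota$. For $w=\lceil3\iota\rceil\le4\iota$, Lemma 2 then gives
$$w\,(S_m(P)-u)\ge L(P^\star)-L(P)-\iota\ge R(P)-3\iota.$$

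This has two consequences. First, $S_m(P)\ge u-1$, so $\Delta(P)>\Delta^\star/\kappa_0$. Second, $R(P)\le3\iota+w\iota_B$, so $\iota+R(P)\le6\iota\,\iota_B$. Since $u\le3\iota_B$,
$$\mathbb E_\nu b_P\ge\frac{\Delta^\star}{6\iota_B\kappa_0}\ge\frac{\Delta^\star}\kappa.\qquad∎$$

### A.3 Proof of Theorem 2

We show that the signed challenger has $p=1/2$, with $\kappa=144\ln B$ for the unaveraged score and $\kappa=864$ for the averaged score. Lemma 1 then applies.

Keep the notation $\Delta$ and $\Delta^\star$, and let $\Delta'(P)=\mathbb E_\nu h^2(P',\widehat P)$. For the unaveraged score, $\Delta'=\Delta$. For the averaged score,
$$\Delta(P)/12\le\Delta'(P)\le\Delta(P)/2.\tag{4}$$
The upper bound is convexity. The lower bound follows from $|\sqrt{(a+b)/2}-\sqrt b|\ge|\sqrt a-\sqrt b|/(2+\sqrt2)$.

We may assume $\Delta^\star>\kappa\iota/n$. Then $w\Delta'(P^\star)>72\iota/n$, so one of the sizes $m$ satisfies
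$$4\iota\le wm\Delta'(P^\star)<8\iota.$$
For this $m$, let $q_i=P'(y_i|x_i)/\widehat P(y_i|x_i)$ and $Z(P)=-w\sum_i\ln q_i$. Up to a constant, $F=L+Z$.

**First step: concentration.** In both cases $w\le1$ and $q^{-w}\le e$. We claim that
$$q^{-w}-1+w(q-1)\le9(\sqrt q-1)^2.$$
For $q\le1/4$, the left side is below $2$ and the right side is above $2$. For $q\ge1/4$, concavity gives $q^{-w}\le1+w(1/q-1)$. The left side is then at most $(q-1)^2/q\le9(\sqrt q-1)^2$.

Since $\mathbb Eq\le1$ and $2\Delta'(P)=\mathbb E(\sqrt q-1)^2+1-\mathbb Eq$, we obtain $\mathbb Eq^{-w}\le1+18\Delta'(P)$. We also have $\mathbb E\sqrt q=1-\Delta'(P)$. By Markov's inequality, each of the following statements fails with probability at most $1/8$:
$$Z(P)\le18m\Delta'(P)+\iota\ \text{ for all }P\in\mathcal M,\qquad Z(P^\star)\ge2wm\Delta'(P^\star)-2\iota\ge6\iota.$$

**Second step: the oracle's answer.** With probability at least $1/2$, both statements hold and the answer $P$ has $F(P)\ge F(P^\star)-\iota$. Lemma 2 gives
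$$Z(P)\ge Z(P^\star)+R(P)-3\iota\ge R(P)+3\iota.$$
Thus $18m\Delta'(P)\ge\iota+R(P)$, and
$$\frac{\iota\,\Delta'(P)}{\iota+R(P)}\ge\frac\iota{18m}\ge\frac{w\Delta'(P^\star)}{144}.$$
This is $\mathbb E_\nu b_P\ge\Delta^\star/\kappa$ for the unaveraged score, and by (4) it implies the same for the averaged score. ∎

## B Missing Proofs in Sections 5 and 6

### B.1 Proof of Theorem 3

**Construction.** Let $k\ge66$ be the largest even integer that is at most $B-1$. The initial state is uniform on $K$ contexts. Both actions lead into a set $Y$ of $k$ absorbing states. Half of $Y$ is *good*, with reward one. The other half is *bad*. Bad states and contexts have reward zero.

At a context-action pair, a model is either *uniform* on $Y$ or has a *spike at $y$*, meaning the distribution $\frac12\mathrm{Unif}(Y)+\frac12\delta_y$. All likelihood ratios are at most $k+1\le B$. Let $\mathcal M_0$ consist of all models with at most $j$ spikes, and let $P_0$ be the model with none.

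For each context $s$, independently draw a uniform action $a_s$. The model $P^\star$ is uniform at $(s,a_s)$. Call the other pair $x$ at this context *hidden*. There, $P^\star$ has a spike at an independent, uniformly random bad state $y_x$.

Set $\mathcal M=\mathcal M_0\cup\{P^\star\}$. Since $K>j$, we have $P^\star\notin\mathcal M_0$. Moreover,
$$|\mathcal M|\le(2Kk+1)^j+1\le(3KB)^j\le N.$$

The optimal policy $\pi^*$ plays $a_s$ at $s$ and a fixed action on $Y$. Take $\rho=d^{\pi^*}_{P^\star}$. The data are independent of the labels $(y_x)$ given $(a_s)$. A policy whose first pair is hidden with probability $W$ has suboptimality $\gamma W/4$.

**First step: one hidden pair.** Fix $(a_s)$ and an ordinary query, and take expectations over the labels. Let $w(y)\ge0$ be the total weight that the query puts on $(x,y)$, and let $U=\sum_yw(y)$. Relative to the uniform distribution, a spike at $y$ changes the score by
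$$G(y)=w(y)\ln(k+1)-U\ln2.$$
Let $G^+=\max\{0,\max_{y\in Y}G(y)\}$ be the best change available at this pair.

Define $\alpha$ by $(k+1)^\alpha=k/8$. Then $\alpha\ge1/2$, because $k\ge66$. If $\max_yw(y)\le\alpha$, convexity gives $(k+1)^{w(y)}\le1+kw(y)/4$. Averaging over the $k/2$ bad states,
$$\mathbb Ee^{G(y_x)}\le2^{-U}(1+U/2)\le1.\tag{5}$$

If $\max_yw(y)=\alpha$, then $e^{G^+}=\max\{1,2^{-U}k/8\}$, and therefore
$$\mathbb Ee^{G(y_x)-G^+}\le(1+U/2)\min\{2^{-U},8/k\}\le\frac{4\log_2k}k=:\beta.\tag{6}$$
The last inequality holds because the middle expression is largest at $U=\log_2(k/8)$. The difference $G(y_x)-G^+$ is nonpositive and positively homogeneous in $w$. Hence the bound $\beta$ holds whenever $\max_yw(y)\ge\alpha$.

**Second step: one query.** Index the quantities above by the hidden pair $x$. Let $J$ contain the $j$ hidden pairs with the largest values of $\max_yw_x(y)$, and let $\omega$ be the smallest of these $j$ values. Then
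$$F(P^\star)-F(P_0)=\sum_{x\in J}G_x(y_x)+G_{\rm rest},$$
where $G_{\rm rest}$ is the sum over the remaining hidden pairs. Let $\psi$ be the probability that the posterior oracle returns $P^\star$. We show that $\mathbb E\psi\le\beta^j$.

*Case $\omega\le\alpha$.* The class $\mathcal M_0$ contains every model that has bad spikes on $J$ and is uniform elsewhere. Keeping only these models in the normalizing constant,
$$\psi\le e^{G_{\rm rest}}\prod_{x\in J}\frac{e^{G_x(y_x)}}{\sum_{y\text{ bad}}e^{G_x(y)}}.$$
Each factor in the product has mean $2/k$. Independence and (5) give $\mathbb E\psi\le(2/k)^j\le\beta^j$.

*Case $\omega>\alpha$.* The class $\mathcal M_0$ contains a model with score $F(P_0)+\sum_{x\in J}G_x^+$. Put $t=\alpha/\omega<1$. Since $\min\{1,z\}\le z^t$,
$$\psi\le e^{tG_{\rm rest}}\prod_{x\in J}e^{t(G_x(y_x)-G_x^+)}.$$
The scaled weights $tw_x$ have maximum at most $\alpha$ outside $J$ and at least $\alpha$ on $J$. Independence, (5) and (6) give $\mathbb E\psi\le\beta^j$.

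If all weights are multiplied by a number tending to infinity, the posterior oracle converges to the MLE oracle. By bounded convergence, the same bound holds for MLE.

**Third step: adaptive queries.** Consider an *ideal run*, with the same data, in which the oracles use $\mathcal M_0$. Conditioned on not returning $P^\star$, an oracle for $\mathcal M$ has exactly the law of the corresponding oracle for $\mathcal M_0$. We can therefore couple the real and ideal runs until the real run receives $P^\star$.

In the ideal run, all queries are independent of the labels given $(a_s)$. By the second step, an algorithm making $Q$ queries sees the runs separate with probability at most $Q\beta^j$. Since $1/\beta\ge B/(7\ln B)$ for $B\ge67$, this probability is at most $1/8$.

At least half of the contexts are absent from the data. In the ideal run, their actions $a_s$ remain uniform given everything the learner sees, so $\mathbb EW\ge1/4$. In the real run, therefore, $\mathbb EW\ge1/8$. The expected suboptimality is at least $\gamma/32$ on average over the construction, and hence on some fixed instance. ∎

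### B.2 Proof of Theorem 4

**(a)** The assumptions give $\ln(3KB)=(1+o(1))\ln n$ and $\ln N/\ln n\to\infty$. Theorem 3 yields
$$\ln Q^*\ge j\ln\frac B{7\ln B}-\ln8=(1-o(1))\frac{\ln N\ln B}{\ln n}.$$

For the upper bound, fix $\xi\in(0,1)$ and apply Theorem 1 with $\sigma=(1-\xi)\ln n/\ln B$ and $\delta=\varepsilon/2$. Its error bound is $n^{-\xi/2+o(1)}$, so the expected error is eventually at most $\varepsilon$. The logarithm of the number of calls is
$$\frac{\ln N}\sigma+O(\ln n)=\Big(\frac1{1-\xi}+o(1)\Big)\frac{\ln N\ln B}{\ln n}.$$
Let $\xi$ tend to zero.

**(b)** Put $X=\sqrt{\ln N\ln B}$, so that $4\ln B\le X\le(\ln N)/4$. For $\sigma=X/\ln B$, we have $B^\sigma=N^{1/\sigma}=e^X$. Theorem 1 then uses $e^{O(X)}$ samples and calls.

Conversely, suppose that $n\le e^X$. Then $\ln(3KB)\le2X$, so $j\ge\ln N/(4X)\ge1$. Since $B/(7\ln B)\ge B^{1/6}$ for $B\ge67$, Theorem 3 gives $Q^*\ge e^{X/24}/8$. ∎

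### B.3 Proof of Proposition 5

One-way functions yield efficiently computable functions $f_z:\{0,1\}^\lambda\to\{0,1\}$ that, for a uniform key $z\in\{0,1\}^\lambda$, no polynomial-time algorithm can distinguish from a random function (Goldreich et al., 1986; Håstad et al., 1999).

Use the MDP of Appendix B.1 with contexts $\{0,1\}^\lambda$ and $Y=\{\text{good},\text{bad}\}\times\{0,1\}^\lambda$. The class contains $P_0$ and one model $P_z$ for each key. The model $P_z$ is uniform at $(s,f_z(s))$ and has a spike at $(\text{bad},z)$ for the other action. Planning in $P_z$ amounts to evaluating $f_z$.

If an ordinary query never mentions $(\text{bad},z)$, then $F(P_z)\le F(P_0)$. A maximizer can therefore be found by comparing $P_0$ with the models named in the query.

Data from the optimal policy of $P_z$ can be simulated from random examples $(s,f_z(s))$. A policy with expected suboptimality at most $\gamma/32$ predicts $f_z$ on a fresh context with probability at least $7/8$. For a random function, this probability is at most $1/2+n2^{-\lambda}$. An efficient learner would thus be a distinguisher. ∎

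## C Auxiliary Lemmas

The first lemma is the standard likelihood argument (see Zhang, 2006).

**Lemma 2 (Likelihood guarantee).** We have $\Pr(\mathcal E)\ge1-\delta/4$. On $\mathcal E$, every $P\in\mathcal M$ satisfies
$$\mathbb E_\rho h^2(P,P^\star)\le\frac{R(P)+3\iota}{2n},\qquad L(P^\star)-L(P)\ge R(P)-2\iota.$$

*Proof.* For each $P$,
$$\mathbb Ee^{(L(P)-L(P^\star))/2}=\big(1-\mathbb E_\rho h^2(P,P^\star)\big)^n.$$
Markov's inequality, a union bound and (1) give the probability bound.

On $\mathcal E$ we have $L(P^\star)-L(P)\le R(P)+\iota$, which yields the first inequality. If $R(P)=0$, the second follows directly from $\mathcal E$. Otherwise $L(P)=L(\widehat P)-R(P)\le L(P^\star)+2\iota-R(P)$. ∎

The second lemma rests on the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024). We include a proof.

**Lemma 3 (Hellinger simulation lemma).** Fix a policy $\pi$ and kernels $P,P'$. Let $\mathrm{TV}_t$ be the total variation distance between the two laws of $(x_0,\dots,x_t)$. Then
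$$|V^\pi_P-V^\pi_{P'}|\le(1-\gamma)\sum_t\gamma^t\,\mathrm{TV}_t\le4\sqrt{H\,\mathbb E_{d^\pi_P}h^2(P,P')}.$$

*Proof.* The first inequality holds because rewards lie in $[0,1]$. For the second, work under $P$, and let $q_i=P'(s_{i+1}|x_i)/P(s_{i+1}|x_i)$ and $\Lambda_t=\prod_{i<t}q_i$. For all $\Lambda,q\ge0$,
$$\frac1{1+\Lambda q}-\frac1{1+\Lambda}=\frac{\Lambda(1-q)}{(1+\Lambda)^2}+\frac{\Lambda^2(1-q)^2}{(1+\Lambda)^2(1+\Lambda q)}.$$
The last term is at most $(1-q)^2/(1+q)\le2(1-\sqrt q)^2$.

Given the history through $x_i$, we have $\mathbb Eq_i\le1$ and
$$\mathbb E(1-\sqrt{q_i})^2+1-\mathbb Eq_i=2h^2(P,P')(x_i).$$
The expected increment of $1/(1+\Lambda_i)$ is therefore at most $4h^2(P,P')(x_i)$.

Since $1-\sqrt\Lambda\le2/(1+\Lambda)-1$ and $\mathrm{TV}^2\le2h^2$,
$$\mathrm{TV}_t^2\le2\big(1-\mathbb E\sqrt{\Lambda_t}\big)\le16\sum_{i<t}\mathbb E_{d^\pi_{P,i}}h^2(P,P').$$
Average with weights $(1-\gamma)\gamma^t$ and apply Jensen's inequality. ∎
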